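# Output-Sensitive Selection with Noisy Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A selection problem asks for a subset of $n$ given points, such as the skyline, the top $k$, or a longest chain. We call it *local* if deleting unselected points never changes the answer. When comparisons fail independently with constant probability, Groz, Mallmann-Trenn, Mathieu and Verdugo compute a skyline of size $k$ in fixed dimension with $O(n\log(k/\delta))$ comparisons, where $\delta$ is the failure probability. We determine the price of noise for every local problem in fixed dimension: if the optimal noiseless complexity is $T$, then the noisy complexity is $\Theta(T+n\log(k/\delta))$. The upper bound is a black-box simulation that also preserves running time. For arbitrary predicates of bounded arity and constant $k$, we prove a dichotomy: either $\Omega(n\log n)$ queries are needed even without noise, or $O(n\log(1/\delta))$ suffice with noise. Finally, we prove the conjecture of Groz et al. on the instance complexity of skylines in every fixed dimension, for $k\le n/4$, and show that its dependence on the dimension is false.

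## 1 Introduction

The skyline of a point set consists of the points that no other point dominates. Deleting dominated points leaves it unchanged, and many other problems behave in the same way. Examples are the top $k$, the points dominated by fewer than $r$ others, the first $r$ layers of maxima, and the vertices of the convex hull. So is any problem that asks for the best subset under a fixed strict preference, such as a closest pair, a longest chain, an optimal basis of a linear program, or the first occurrence of a pattern. We call these problems *local*. Finding the median is not local.

*Noisy query model, and parameters.* In the model of Feige, Raghavan, Peleg and Upfal [FRPU94], each query is answered incorrectly with probability at most $1/3$, independently, and queries may be repeated. Our parameters are the input size $n$, a bound $k$ on the output size, and the tolerated error $\delta$.

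A noiseless algorithm can be protected by repeating each query, at the cost of a logarithmic factor. For comparisons, one can instead sort every coordinate. Better bounds have been obtained one problem at a time, for the top $k$ in [FRPU94] and for skylines in [GM15, GMMV20]. We ask what noise costs in general, including for problems whose optimal noiseless algorithm is unknown.

*Contributions.*

- Algorithm **Simulate** runs any noiseless comparison algorithm in fixed dimension using noisy comparisons. It loses each input point with probability at most $\varepsilon$. Its overhead is a constant factor plus $O(n\log(1/\varepsilon))$, and $O(\log n)$ per output point.
- Consequently, a local problem with noiseless complexity $T$ has noisy complexity $\Theta(T+n\log(k/\delta))$.
- Algorithm **Prune** handles arbitrary predicates of bounded arity when $k$ is constant. Unless the problem needs $\Omega(n\log n)$ noiseless queries, it uses $O(n\log(1/\delta))$ noisy ones. In particular, no such problem has complexity $\Theta(n\log^* n)$ or $\Theta(n\log\log n)$, with or without noise.
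- Finding $k\le n/4$ given objects takes $\Omega(n\log k)$ noisy queries on every input, even if the input is known up to a permutation. In [GMMV20] the bound $\Omega(nd\log k)$ was conjectured for skylines in dimension $d$. It therefore holds for each fixed $d$. We show that it fails as $d$ grows.

| Method | Applies to | Noisy comparisons |
|---|---|---|
| Repetition | every problem | $O(T\log(T/\delta))$ |
| Sorting [FRPU94] | every problem | $O(n\log(n/\delta))$ |
| [GMMV20] | skylines | $O(n\log(k/\delta))$ |
| This paper | every local problem | $\Theta(T+n\log(k/\delta))$ |

*Figure 1: Bounds in fixed dimension, for a problem of noiseless complexity $T$.*

*Technical core of our algorithms.* The skyline algorithm of [GMMV20] sorts a sample, assigns points to buckets, and tolerates some wrong assignments. We show that a hierarchical version of this idea can simulate every comparison algorithm. On a shuffled input, a comparison is decided by moving its two points a constant number of levels down a k-d tree, on average. Moving one point down many levels is a noisy search, which has no overhead. When a point turns out to be misplaced, we substitute a spare point that belongs there. The simulated algorithm therefore sees a consistent subset of the input.

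For general predicates there is no k-d tree. We use instead that an algorithm with $o(m\log m)$ queries on $m$ objects learns little about most of them, and yet must single out the selected ones. For one large constant $m$, this gives a constant-cost test that favours some selected object. Sampling and reweighting turn the test into a linear algorithm.

Our lower bound is a converse to the simulation. An algorithm with $t$ noisy queries receives pure noise about a uniformly random set of $n2^{-O(1+t/n)}$ objects.

*Related work.* Kenyon and King [KK94] evaluate a width-$w$ DNF on $n$ bits with $O(n\log(w/\delta))$ noisy queries. Their bound is in terms of the number of variables, which is quadratic when the variables are comparisons. Gu, Li and Xu [GLX25, GLX26] give general lower bounds for Boolean functions. Eppstein, Goodrich and Sridhar [EGS25] adapt several geometric algorithms to noisy primitives, with a verification procedure designed for each; their bounds for hulls are not output-sensitive. Instance optimality under noise is studied for top-$k$ problems in [CMM20].

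We borrow several ideas. Afshani, Barbay and Chan [ABC17] answer comparisons by moving points down a k-d tree, as an adversary for noiseless lower bounds. We turn that device into an algorithm. The outer structure of **Prune** follows Clarkson [Cla95], but we derive the violation test that his method assumes. That derivation uses the rectangle property from communication complexity. Speeding up an algorithm by running it at a constant input size is known from gap theorems in distributed computing [CKP19]. Our lower bound separates lightly and heavily queried objects, as in [FRPU94].

*Organization.* Section 2 gives definitions. Section 3 treats comparisons (Theorems 2 and 3), Section 4 treats arbitrary predicates (Theorem 4), and Section 5 states the lower bound (Theorem 5). Full proofs are in the appendices.

## 2 Preliminaries

An *input* is a finite set of objects, taken from a family closed under subsets. A selection problem assigns a subset $B(X)\subseteq X$ to each input $X$. It is **local** if
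$$B(X)\subseteq Y\subseteq X\quad\Longrightarrow\quad B(Y)=B(X).$$

An algorithm receives the objects in some order and refers to them by position. A *query* applies one of finitely many Boolean predicates to at most $a$ objects, where $a$ is a constant. In the *comparison model*, the objects are points of $\mathbb R^d$ and a query asks whether $p_i<q_i$. Ties between coordinates are allowed.

Errors are independent. For upper bounds, their probability is at most $1/3$ and may depend on the query. For lower bounds, it is exactly $1/3$.

Let $T(n,k,\delta)$ be the least number of noiseless queries with which a randomized algorithm finds $B(X)$, with error at most $\delta$, whenever $|X|\le n$ and $|B(X)|\le k$. Define $N(n,k,\delta)$ in the same way for noisy queries. We cut algorithms off, so that they respect their query bound and output at most $k$ positions whatever answers they receive. A noiseless algorithm can add noise itself, so $T\le N$.

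Logarithms are binary, and *w.h.p.* means with probability $1-O(1/n)$.

**Theorem 1** ([FRPU94]). *With error at most $\delta\le 1/2$, one can locate an element in a sorted list of length $m$ using $O(\log(m/\delta))$ noisy comparisons, and sort $m$ elements using $O(m\log(m/\delta))$.*

When sorting, we break ties by input position. We then record which neighbours are equal by repeated comparisons, within the same bound.

## 3 Selection with Comparisons in Fixed Dimension

Constants in this section depend on $d$. Let $A$ be a noiseless algorithm and let $\varepsilon\in(0,1/2]$. If $\varepsilon\le n^{-1/5}$, or if $n$ is below a constant, we sort every coordinate and run $A$ on the result. Otherwise put
$$\lambda=\lceil\log(1/\varepsilon)\rceil,\qquad L_j=2^j\lambda\quad(0\le j\le J),\qquad L=L_J,$$
where $J$ is chosen so that $\frac18\log n<L\le\frac14\log n$.

### 3.1 Buckets and Spare Points

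Let $s=\lceil n^{1/4}\rceil$. Sample $2^Ls$ points without replacement and sort them in every coordinate. Build a complete binary tree of depth $L$. A node at depth $\ell$ uses coordinate $1+(\ell\bmod d)$. Its *splitter* is the lower median of the sample points that reach it. A point goes left if it does not come after the splitter in the tie-broken order.

We identify nodes with binary strings. The *address* of a point is its leaf. The *box* of a node is the closed box cut out by the splitter values on its path.

The *reading* $r_j(p)$ is an estimate of the first $L_j$ bits of the address of $p$. We obtain it by searching, in each coordinate, among the splitters of depth less than $L_j$. By Theorem 1, it costs $O(L_j)$ comparisons to make its error at most $2^{-24L_j}$. Each reading is made at most once. For $j\ge1$, we say that $p$ *breaks at $v$* if $r_{j-1}(p)=v$ and $r_j(p)$ does not extend $v$.

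Independently, each point becomes a *spare of level $j$* with probability $2^{-2L_j}$, for $1\le j\le J$. The other points are *active*. For a node $v$ of depth $L_{j-1}$, the *pool* of $v$ consists of the spares $p$ of level $j$ for which $r_j(p)$ extends $v$.

Each active point starts as the holder of a *slot*. The address of a slot is revealed on demand, in stages. Stage $0$ reads $r_0$ of the holder. Stage $j$ reads $r_j$ of the current holder. If the holder breaks at $v$, it is discarded and replaced by a random unused point from the pool of $v$.

After stage $j$, the slot's prefix is $r_j$ of its holder, and this extends the previous prefix. Thus revealed bits never change. Revealing $\ell$ bits costs $O(\ell+\lambda)$ comparisons.

### 3.2 Answering a Comparison

A slot whose $L$ bits have all been read is *exposed*. We insert its final holder into $d$ sorted lists that contain the sample and all exposed points. This costs $O(\log n)=O(L)$ comparisons, with error $n^{-3}$.

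Suppose $A$ compares two different slots in coordinate $i$. The *interval* of an exposed slot is its exact value. The interval of any other slot is the projection on coordinate $i$ of the box of the bits read so far. Finite endpoints belong to the sorted lists, so comparing them is free.

If the intervals are disjoint, or both are single values, the answer is known. Otherwise we make an *attempt*: each unexposed slot of the pair reads $4d$ more bits, or all its remaining bits if fewer are left. We repeat until the answer is known.

### 3.3 Algorithm and Bounds

> **Algorithm Simulate**$(A,X,\varepsilon)$ (see Theorem 2)
>
> 1. Sort a sample and build the tree.
> 2. Choose the spares, make their readings, and form the pools.
> 3. Shuffle the slots uniformly at random.
> 4. Run $A$ on the slots, answering comparisons as in Section 3.2.
> 5. Complete the stages of the slots output by $A$, and return their holders.
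>
> Abort if a pool runs out or the comparison budget is exceeded.

**Theorem 2.** *Let $A$ make at most $t$ comparisons and output at most $k$ points on inputs of size at most $n$. Then **Simulate** makes $O(t+n\log(1/\varepsilon)+k\log n)$ noisy comparisons. For every input $X$ of size $n$, there is a random subset $Y\subseteq X$, independent of the coins of $A$, such that:*

1. *each point of $X$ is missing from $Y$ with probability at most $\varepsilon$;*
2. *with probability at least $1-\varepsilon$, the output is that of $A$ on $Y$ in random order.*

*Proof.* The proof is in the appendix. It shows that the pools suffice and that $O(t+n)$ attempts are made. ∎

**Theorem 3.** *For every local problem in the comparison model in fixed dimension, all $1\le k\le n$, and all $\delta\le1/8$,*
$$N(n,k,\delta)=O\big(T(n,k,\delta)+n\log(k/\delta)\big).$$
*If $k\le n/4$ and some input of $n$ points has exactly $k$ selected points, this bound is tight. The constants depend only on $d$.*

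*Proof.* The majority of three runs has error at most $3\delta^2\le\delta/2$, so $T(n,k,\delta/2)\le3T(n,k,\delta)$. Apply Theorem 2 to an optimal algorithm with error $\delta/2$, taking $\varepsilon=\delta/(4k)$.

With probability at least $1-k\varepsilon$ we have $B(X)\subseteq Y$, and then $B(Y)=B(X)$ by locality. The total error is at most $k\varepsilon+\varepsilon+\delta/2\le\delta$. The term $k\log n$ is at most $n\log(2k)$. Tightness is proved in the second appendix. ∎

**Remark 1.** The simulation also preserves running time. Store the sorted lists in balanced trees with noisy search [EGS25, Section 5.1], and compare list entries in constant time by order maintenance [DS87]. Every attempt then takes constant time, apart from the readings and insertions already counted.

For example, Kirkpatrick and Seidel [KS85] find the skyline of distinct points in time $O(n\log^{\max\{1,d-2\}}(2k))$. Given $k$, we obtain noisy running time
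$$O\big(n\log^{\max\{1,d-2\}}(2k)+n\log(1/\delta)\big).$$
The running time in [GMMV20] is $O(nk+n\log(k/\delta))$.

## 4 Selection with Arbitrary Predicates

Fix a local problem, the arity $a$, and a constant $k\ge1$. Write $T(n)=T(n,k,1/8)$. All inputs $X$ below satisfy $|B(X)|\le k$. We set the constants
$$\varepsilon_0=\frac1{200k^3},\quad \varepsilon_1=\frac{\varepsilon_0}{k+1},\quad \alpha=\frac{\varepsilon_1}{4k},\quad \sigma=\frac\alpha8,\quad \rho=\frac{\varepsilon_1\sigma}2,\quad c=\frac{\rho}{6a(k+1)}.$$

Call $m$ *good* if it is sufficiently large in terms of $a$ and $k$, and $T(2m)\le cm\log m$. Unless $T(n)=\Omega(n\log n)$, there are infinitely many good sizes.

### 4.1 Turning an Algorithm into a Test

Fix a good $m$ and a distribution $\nu$ on $X$. An object $p$ is *heavy* if $\nu(p)\ge1/m$, *light* if $\nu(p)<m^{-4}$, and *medium* otherwise. We define a random *test*, which accepts or rejects each object of $X$. It accepts only light objects.

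If the light objects have total mass below $1/m$, the test accepts all of them. Otherwise let $\mu$ be $\nu$ conditioned on being light, and put
$$\tau=c\log m,\qquad D=3a\tau/\rho,\qquad \eta=\rho\,2^{-D}/3.$$

Draw $Y=(Y_1,\dots,Y_m)$ independently from $\mu$ and append the heavy objects, of which there are at most $m$. Draw a deterministic tree $A$ from the optimal noiseless algorithm for that length. Draw a uniform position $j\in[m]$.

For a light object $p$, let $\pi(p)$ be the transcript of $A$ when $p$ replaces $Y_j$. The test accepts $p$ if at least one of the following holds:

- (a) more than $D$ queries of $\pi(p)$ involve position $j$;
- (b) position $j$ is output;
- (c) the class $\{p':\pi(p')=\pi(p)\}$ has $\mu$-mass below $\eta$.

**Lemma 1.** *The expected $\nu$-mass of the accepted objects is at most $\rho$. If $B(X)$ contains a light object and no medium object, then the test accepts some object of $B(X)$ with probability at least $\varepsilon_0$.*

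For constant $m$, building the test takes $O(1)$ noiseless queries per object in the support of $\nu$. Applying it to any object takes $O(1)$ more.

### 4.2 Algorithm and Bounds

Fix good sizes $m_0,\dots,m_k$ with $m_{i+1}\ge m_i^4$. Let $R=\lceil C\log n\rceil$. The constants $C,C',C''$ are chosen sufficiently large, in that order.

> **Algorithm Prune**$(X)$ (see Theorem 4)
>
> Start with $G=H=\emptyset$, and perform $k+1$ phases as follows.
>
> 1. Let $W$ be $G$ together with $\lceil\sqrt n\rceil$ uniform samples from $X$. Give weight $1$ to each object of $W$.
> 2. Perform $R$ rounds, repeating each query until its error is at most $n^{-3}$:
>    - Let $\nu$ be the normalized weights. Add to $H$ every $p$ with $\nu(p)\ge m_k^{-4}$.
>    - Choose a uniform $i\in\{0,\dots,k\}$, and draw a test for $\nu$ and $m_i$.
>    - If it accepts $\nu$-mass above $\sigma$, replace it by the test that rejects everything.
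>    - Double the weights of the accepted objects of $W$.
> 3.  Screen each $p\in X$. Repeatedly apply a uniformly random one of the $R$ tests to $p$, with error at most $\alpha/16$. Drop $p$ if, after some number $s$ of trials, it has fewer than $3\alpha s/4-C'$ acceptances. Add $p$ to $G$ if it survives $\lceil C''\log n\rceil$ trials.
>
> After the last phase, compute $B(H)$ by exhaustive search.

**Theorem 4.** *For every local problem with predicates of bounded arity, and every constant $k$, either*
$$T(n,k,1/8)=\Omega(n\log n),$$
*or*
$$N(n,k,\delta)=O(n\log(1/\delta))\quad\text{for all }\delta\le1/2.$$

*Proof.* The proof is in the appendix. Each phase either puts all of $B(X)$ in $H$, or adds a new object of $B(X)$ to $G$. Only screening examines the whole input. ∎

For comparisons in fixed dimension, sorting matches the first alternative. So for constant $k$ and $\delta$, every local problem has complexity $O(n)$ or $\Theta(n\log n)$, and noise does not change which case applies.

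## 5 Lower Bound

**Theorem 5.** *Let $X$ consist of $n$ objects, of which $k$ are special, with $1\le k\le n/4$. Consider an algorithm that knows $X$, receives it in uniformly random order, and finds the special objects with error at most $\delta\le1/8$. It needs*
$$\Omega\big(n\log\min\{n,k/\delta\}\big)$$
*noisy queries. The constant depends only on the arity $a$.*

The proof is in the second appendix. By Markov's inequality, $\Omega(n\log(2k))$ queries are also needed in expectation at error $1/10$.

**Remark 2.** Groz et al. conjectured that every input with $k$ skyline points requires $\Omega(nd\log k)$ noisy comparisons, even if it is known up to a permutation. Theorem 5 proves this for every fixed $d$ and $k\le n/4$. Some restriction on $k$ is necessary, since for $k=n$ the answer is known in advance.

The factor $d$ is false. If the first coordinates are distinct, sorting on that coordinate identifies every point of the known set. For $k\ge\sqrt n$, this takes $O(n\log k)$ comparisons in any dimension.

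## 6 Conclusion

For local problems in fixed dimension, noisy comparisons cost an additive $\Theta(n\log(k/\delta))$, up to constant factors. For arbitrary bounded-arity predicates and constant output size, any noiseless algorithm that beats $n\log n$ yields a linear noisy one.

Three questions remain open. We do not know whether the constants in Theorem 3 can be made independent of $d$, with $nd$ in place of $n$. We do not know whether its additive bound extends to predicates such as orientation tests when $k$ grows. Finally, the constants in Theorem 4 are very large, and their true dependence on $k$ is unknown.

## Appendix: Upper Bounds

### Proof of Theorem 2

In the sorting case, the cost is $O(n\log(n/\varepsilon))=O(n\log(1/\varepsilon))$ and we take $Y=X$. Otherwise $\varepsilon>n^{-1/5}$ and $n$ is large, so it suffices to show that the simulation succeeds w.h.p. For the analysis, draw all readings in advance. Given the tree, they are independent.

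**Step 1: The tree and the pools.** The sample is sorted correctly w.h.p. using $O(\sqrt n\log n)$ comparisons.

The points reaching a node form an intersection of $d$ intervals of the tie-broken orders. There are at most $n^{2d}$ such sets. A node at depth $\ell$ is reached by exactly $2^{L-\ell}s$ sample points. Chernoff's bound for sampling without replacement, with a union bound over sets and depths, shows that w.h.p.
$$\text{each node at depth $\ell$ is reached by between $n2^{-\ell-1}$ and $n2^{-\ell+1}$ input points.}\tag{1}$$
Each last reading errs with probability at most $2^{-24L}\le n^{-3}$. So w.h.p. all last readings are correct.

For $j\ge1$, put $u_j=n2^{-3L_j}\ge n^{1/4}$. By (1), the pool of a node at depth $L_{j-1}$ has expected size at least
$$n2^{-L_{j-1}-1}\cdot2^{-2L_j-1}\ge u_j/4.$$
A point breaks at that depth only if one of two readings errs. The expected number of such points is therefore at most $2n2^{-12L_j}\le u_j/32$.

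By Chernoff's bound, w.h.p. each of these pools has at least $u_j/8$ points, and at most $u_j/8$ points break at that depth. The readings of the spares have expected cost $\sum_jn2^{-2L_j}O(L_j)=O(n)$. Their cost is $O(n)$ w.h.p., since each point contributes $O(\log n)$ independently.

**Step 2: The set $Y$.** If an event of Step 1 fails, set $Y=X$. Otherwise, for each node $v$, fix a uniformly random injection from the points that break at $v$ into the pool of $v$. Drawing unused pool points on demand reveals this injection lazily. It therefore has the same distribution in whatever order replacements are requested.

Let $Y$ be the set of final holders when all stages of all slots are completed. These holders are distinct, and each slot's address is the true address of its final holder. Neither $Y$ nor its assignment to slots depends on the shuffle or on $A$.

An active point whose readings are all correct belongs to $Y$. So a given point is missing with probability at most
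$$\sum_{j\ge1}2^{-2L_j}+\sum_{j\ge0}2^{-24L_j}\le2\cdot2^{-4\lambda}+2\cdot2^{-24\lambda}\le\varepsilon.$$

All insertions of exposed points succeed w.h.p. In that case, every answer given to $A$ is correct for $Y$ in the shuffled order. It remains to bound the cost of this error-free execution.

**Step 3: The number of attempts.** Fix the tree, the set $Y$ and the coins of $A$, and write $n'=|Y|$. The execution is then a function of the sequence of points in the slots.

First suppose the slots are filled independently, each with a uniform leaf and then a uniform input point of that leaf. Call this distribution $Q$. Under $Q$, the unread bits are independent and uniform given the history.

Call an attempt *plain* if it exposes no slot. Whether an attempt is plain is known before it starts. At most $n$ attempts are not plain.

Fix a real number $v$ and a node. Among its descendants $4d$ levels below, at most a fraction $1/8$ have a nondegenerate interval containing $v$ in coordinate $i$. Indeed, such an interval contains $(v,v+\gamma)$ or $(v-\gamma,v)$ for small $\gamma>0$. Each of these is retained by at most one child at each of the four splits in coordinate $i$.

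If a plain attempt leaves the comparison undecided, then one interval is nondegenerate and contains a finite endpoint of the other. There are two choices of slot and two choices of endpoint. By independence, this has probability at most $4\cdot\frac18=\frac12$.

At most $t$ attempts decide a comparison. Let $M=3t+10n$. The exponential Markov inequality gives
$$Q(\text{more than $M$ plain attempts})\le2^t(3/4)^M\le(3/4)^{10n}.$$

In the actual execution, each ordering of $Y$ has probability $1/n'!$. By (1), its probability under $Q$ is at least $(2n)^{-n'}$. The ratio is at most $(2n)^{n'}/n'!\le e^{2n}$. The actual probability of more than $M$ plain attempts is therefore at most
$$e^{2n}(3/4)^{10n}\le2^{-n}.$$

**Step 4: Total cost.** Each attempt reads at most $8d$ bits, so $O(t+n)$ bits are read w.h.p. A slot with $\ell$ bits read costs $O(\ell+\lambda)$ comparisons, including its insertion if it is exposed. Completing the output slots costs $O(k\log n)$. The total is $O(t+n\lambda+k\log n)$, which we use as the budget. ∎

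### Proof of Lemma 1

If the light objects have mass below $1/m$, both claims are immediate. Assume otherwise, so that every atom of $\mu$ is below $m^{-3}$. The tree $A$ makes at most $\tau m$ queries.

**Accepted mass.** Draw $p$ from $\mu$. The resulting sequence has the distribution of $Y$ and is independent of $j$. Position $j$ is therefore involved in at most $a\tau$ queries on average. So (a) has probability at most $\rho/3$, and (b) has probability at most $k/m\le\rho/3$.

For fixed $(A,Y,j)$, a transcript is determined by the answers to the queries involving $j$. Hence at most $2^D$ transcripts avoid (a). Those satisfying (c) have total mass at most $2^D\eta=\rho/3$. Since $\nu\le\mu$ on light objects, the first claim follows.

**A product inequality.** Fix a light object $b$ and a position $j$. Let $C$ be the class of $b$ in the test $(A,Y,j)$, taken among light objects. Define
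$$\Lambda_{b,j}=\begin{cases}1/\mu(C)&\text{if this test rejects $b$ and }Y_j\in C,\\0&\text{otherwise,}\end{cases}\qquad Z_b=\frac1m\sum_{j=1}^m\Lambda_{b,j}.$$
Then $0\le\Lambda_{b,j}\le1/\eta$. The test does not depend on $Y_j$, so
$$\mathbb E Z_b=\Pr[b\text{ is rejected}].$$

Put $\zeta=(k+1)^2(1+a^2\tau)\eta^{-(k+1)}/m$. By the choice of $c$, we have $\eta^{-(k+1)}=(3/\rho)^{k+1}\sqrt m$. Thus $\zeta\le\varepsilon_0$ for good $m$.

Let $b_1,\dots,b_h$ be light objects, not necessarily distinct, with $h\le k+1$. *Plant* them by replacing $h$ distinct random entries of $Y$. We claim that
$$\mathbb E\prod_{i=1}^hZ_{b_i}\le\zeta+\Pr[A\text{ outputs no planted position}].\tag{2}$$

Expand the product as an average over tuples $J=(j_1,\dots,j_h)\in[m]^h$. Call $J$ *crowded* if two entries coincide, or occur together in a query of the run on $Y$. At most a fraction $h^2(1+a^2\tau)/m$ of the tuples is crowded. They contribute at most $\zeta$.

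Now fix $A$, a tuple $J$ of distinct positions, and the entries of $Y$ outside $J$. Consider a value of $Y_J$ for which $J$ is not crowded and $\prod_i\Lambda_{b_i,j_i}\ne0$. Let $\pi$ be its transcript. No query of $\pi$ involves two positions of $J$. The values of $Y_J$ producing $\pi$ therefore form a product set $C_1\times\dots\times C_h$.

Since $\Lambda_{b_i,j_i}\ne0$, replacing $Y_{j_i}$ by $b_i$ preserves $\pi$. Thus $b_i\in C_i$ for every $i$, and $\pi$ is the transcript obtained by planting all the $b_i$ at $J$. In particular, only one transcript $\pi$ can contribute.

The contributing values have probability at most $\prod_i\mu(C_i)$, and on them the product equals $\prod_i1/\mu(C_i)$. Their total contribution is at most $1$. Moreover, $\pi$ outputs no position of $J$, because each $b_i$ is rejected. Averaging proves (2).

**Some selected object is accepted.** Let $b_1,\dots,b_h$ now be the light objects of $B(X)$. Suppose each is accepted with probability below $\varepsilon_0$.

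Then $\mathbb EZ_{b_i}\ge1-\varepsilon_0$. Applying (2) to two copies of $b_i$ gives $\mathbb EZ_{b_i}^2\le1+\zeta$. Hence $\mathbb E(Z_{b_i}-1)^2\le3\varepsilon_0$. By Markov's inequality and a union bound, all the $Z_{b_i}$ are at least $1-1/(4k)$ with probability at least $1-48k^3\varepsilon_0\ge3/4$. Therefore
$$\mathbb E\prod_iZ_{b_i}\ge\frac9{16}.$$

On the other hand, the planted sequence has a repeated object with probability at most $(m^2+km)m^{-3}\le1/8$. If it has none, it is a subset of $X$ containing $B(X)$, because all other selected objects are heavy. By locality, a correct output then includes every planted position.

Since $A$ errs with probability at most $1/8$, the right side of (2) is at most $\zeta+1/4<9/16$. This is a contradiction. ∎

### Proof of Theorem 4

Suppose $T(n)$ is not $\Omega(n\log n)$, so the sizes $m_0,\dots,m_k$ exist. Consider one phase with $|G|=O(n^{2/3})$, for large $n$. Building its tests costs $O(n^{2/3}\log^2n)$ noisy queries, and w.h.p. all repeated queries are resolved correctly. Define the *score* of an object as the fraction of the $R$ tests that accept it.

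**Objects of $W$ have low score.** The total weight grows by a factor of at most $1+\sigma$ per round. An object of $W$ is therefore accepted at most
$$\log n+R\log(1+\sigma)\le\log n+\tfrac{3}{16}\alpha R\le\alpha R/4$$
times, provided $C$ is large. Its score is at most $\alpha/4$.

**Some selected object has high score.** Consider a round in which some object of $B(X)$ has mass below $m_k^{-4}$. That object is light for every $m_i$. The $k+1$ medium ranges $[m_i^{-4},m_i^{-1})$ are disjoint, so one of them contains the mass of no object of $B(X)$.

By Lemma 1, the drawn test accepts a selected object with probability at least $\varepsilon_1$. By Markov's inequality, it is replaced with probability at most $\rho/\sigma=\varepsilon_1/2$. The retained test thus accepts a selected object with probability at least $\varepsilon_1/2$, conditionally on earlier rounds.

In any other round, all of $B(X)$ is added to $H$. By Azuma's inequality, w.h.p. either $B(X)\subseteq H$, or at least $\varepsilon_1R/4$ tests accept a selected object. In the latter case, some $b\in B(X)$ has score at least $\alpha$. This object is outside $W$, and hence outside $G$.

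**Few objects have high score.** A test either accepts exactly the light objects or is specified by a tree, a position, a set of transcripts and the sequence $Y$. In both cases we also specify the heavy and medium objects. These data consist of $O(1)$ objects of $X$ and $O(1)$ further bits. So the tests come from a fixed family of size $n^{O(1)}$.

Consequently, the set $V$ of objects with score above $\alpha/2$ is one of $2^{O(\log^2n)}$ sets fixed in advance. It is disjoint from the sample. A fixed set of at least $n^{2/3}$ objects avoids the sample with probability at most $\exp(-n^{1/6})$. By a union bound, $|V|<n^{2/3}$ w.h.p.

**Screening.** An object of score at least $\alpha$ is accepted in each trial with probability at least $15\alpha/16$. By Hoeffding's inequality, it is dropped with probability at most
$$\sum_{s\ge1}\exp\!\big(-\alpha^2s/16-\alpha C'/2\big)\le\frac1{100k}$$
for large $C'$.

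An object outside $V$ is accepted in each trial with probability at most $9\alpha/16$. Its probability of surviving $s$ trials decays exponentially in $s$. It therefore costs $O(1)$ expected queries, and enters $G$ with probability at most $n^{-2}$ for large $C''$. So screening has expected cost $O(n)$, and w.h.p. it adds at most $n^{2/3}$ objects to $G$.

**Finishing.** At most $k$ phases can add a new selected object to $G$. After $k+1$ phases, $B(X)\subseteq H$ with probability at least $0.97$. Each round adds at most $m_k^4$ objects to $H$, so $|H|=O(\log n)$.

For each pair of distinct subsets $S,S'\subseteq H$ of size at most $k$, run the constant-size noiseless algorithm on $S\cup S'$. Use $O(\log n)$ independent runs with repeated queries, and take the majority output. Say that $S$ *beats* $S'$ if that output is $S$.

By locality, w.h.p. $B(X)$ beats every other subset, and no subset beats it. This identifies $B(X)$ with polylogarithmically many queries. Inputs of bounded size can be solved in the same way.

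Cutting the algorithm off after $O(n)$ queries leaves success probability at least $0.9$. The majority of $O(\log(1/\delta))$ independent runs has error at most $\delta$. ∎

## Appendix: Lower Bounds

### Proof of Theorem 5

Fix the algorithm's coins, and suppose it makes at most $t$ queries.

If $t\le n/(4a)$, at least $n/2$ positions are neither queried nor output. Given the objects in the queried positions, the others are in uniformly random order. Revealing positions as they are queried or output shows that a given special object is missed with probability at least $1/2$. Hence $t>n/(4a)$. This proves the theorem for bounded $n$, so assume $n$ is large. We may also assume $\delta\ge1/n$.

Put $K=\lceil4at/n\rceil\le8at/n$. Call a position *neglected* if it is involved in at most $K$ queries and is not output. At least $n/2$ positions are neglected.

**Step 1: Generating the noise.** Give each position $K$ independent coins, each equal to $1$ with probability $q=1/(2a)$. For $i\le K$, the $i$-th query involving a position uses its $i$-th coin.

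Suppose a query uses $h\le a$ coins. If one of them is $1$, answer with a fair bit. Otherwise answer incorrectly with probability
$$\frac12-\frac1{6(1-q)^h}\in\Big[\frac16,\frac13\Big].$$
Each coin is used at most once, and the resulting errors are independent with probability exactly $1/3$. Call a position *masked* if all its coins are $1$. The first $K$ queries involving a masked position have pure-noise answers.

**Step 2: Many neglected positions are masked.** Condition on the input order and the transcript. Coins used by different queries remain independent, as do the unused coins. A used coin equals $1$ with conditional probability at least
$$\frac{q\cdot(1/2)}{2/3}=\frac{3q}4.$$
So each position is masked with probability at least $(3q/4)^K$. These events are independent for positions that share no query.

A neglected position shares queries with at most $(a-1)K$ others. We can therefore choose $n/(2aK)$ neglected positions, no two of which share a query. Put
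$$\beta=\frac{(3q/4)^K}{4aK}=2^{-O(K)}.$$
The number $Z$ of masked neglected positions dominates a binomial variable of mean at least $2\beta n$. By Chernoff's bound,
$$\Pr[Z<\beta n]\le e^{-\beta n/4}.\tag{3}$$

**Step 3: These positions hold random objects.** Now condition instead on all the randomness generating the noise, and on the objects in unmasked positions. List each masked position just before its $(K+1)$-th query, breaking ties by index. When the algorithm stops, append the remaining masked positions, putting the neglected ones last.

No answer depends on the object in an unlisted masked position. So the next position listed is determined by the objects in the positions already listed. The masked objects therefore appear in uniformly random order.

The coins are independent of the input order. Hence, for $u=\lceil\beta n\rceil$, the last $u$ listed objects form a uniformly random $u$-subset $U$ of $X$. If fewer than $u$ positions are masked, let $U$ be an independent uniform $u$-subset.

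When $Z\ge u$, no object of $U$ is output. By (3),
$$\delta\ \ge\ 1-(1-k/n)^u-e^{-\beta n/4}\ \ge\ 1-e^{-k\beta}-e^{-\beta n/4}.$$

If $\beta<n^{-1/2}$, then $K=\Omega(\log n)$ and we are done. Otherwise $e^{-\beta n/4}\le1/n\le\delta$. Then $1-e^{-k\beta}\le2\delta\le1/4$, which gives $k\beta\le4\delta$. Since $k/\delta\ge8$, we obtain $K=\Omega(\log(k/\delta))$. The theorem follows from $t\ge nK/(8a)$. ∎

### Tightness in Theorem 3

We have $N\ge T$, and Theorem 5 gives $N=\Omega(n\log(2k))$. It remains to prove $N=\Omega(n\log(1/\delta))$.

Let $X$ have $n$ points with $|B(X)|=k$, and fix $b\in B(X)$. Consider an optimal algorithm for inputs of size $n-1$, cut off at $t=N(n,k,\delta)$ queries. Define $K$ as above, and run the algorithm on a fixed ordering of $X\setminus\{b\}$. It need not be correct on that input.

In every run, at least $n/4$ neglected positions hold points outside $B(X)$. So some position $j$, holding a point $p\notin B(X)$, is neglected with probability at least $1/4$.

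Replace $p$ by $b$. By locality, the new input $X\setminus\{p\}$ has selection $B(X)$, so the algorithm must output $j$. Each transcript in which $j$ is neglected retains at least a fraction $2^{-K}$ of its probability. Thus $\delta\ge2^{-K}/4$, and $K=\Omega(\log(1/\delta))$. Since $K\le8at/n$, the proof is complete. ∎
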